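# Learning Decision Trees and Low-Rank Functions with the Fewest Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that may ask polynomially many membership queries usually still needs counterexamples, and their number is its mistake bound in the on-line model. Bshouty, Goldman, Hancock and Matar determined this number for several classes and left it open for decision trees. For trees with $s$ nodes on $n$ variables, the standard polynomial time algorithms use $O(s^2)$ or $O(sn)$ counterexamples.

We settle the question by means of a general theorem. If a function has rank at most $r$ across every partition of its variables into two sets, then it can be identified in randomized polynomial time from $(1+\epsilon)r$ counterexamples, whatever the number of variables. For disjoint DNF formulas, XORs of terms and sums of products, this is optimal up to the factor $1+\epsilon$.

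For decision trees with $s$ and $n$ polynomially related, we obtain the tradeoff between the two kinds of query. With $q$ membership queries, $\Theta(s\log s/\log q)$ counterexamples are necessary and sufficient, for $q$ ranging from polynomial to subexponential. The upper bound is attained in time $q$, and the lower bound allows unlimited time and arbitrary hypotheses. In particular, the polynomial time answer is $\Theta(s)$. A linear bound also holds for sums of trees with threshold tests on ordered attributes.

## 1 Introduction

In Angluin's model [Ang88] a learner must identify an unknown function $f$ exactly. It may ask for a value $f(x)$, which is a membership query. It may also propose a hypothesis and be shown a point where that hypothesis is wrong, which is an equivalence query. Each counterexample corresponds to one prediction mistake in the on-line model [Lit88].

Bshouty, Goldman, Hancock and Matar [BGHM93] asked how few counterexamples suffice when membership queries are only required to be polynomial in number. They found matching bounds for $O(\log n)$-term DNF, monotone DNF, read-once formulas and finite automata, with a separate argument for each class. They also gave a generalized halving algorithm that applies to every class but needs unlimited computation. Decision trees are among the cases they left open.

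There are two standard polynomial time methods for decision trees. Bshouty's monotone theory [Bsh95] uses $O(s^2)$ counterexamples. The multiplicity automaton algorithm of Beimel, Bergadano, Bshouty, Kushilevitz and Varricchio [BBBKV00] uses $O(sn)$. It also learns disjoint DNF formulas and XORs of $m$ terms from $O(mn)$ counterexamples.

Bisht, Bshouty and Mazzawi [BBM06] determined the optimal number of equivalence queries for general multiplicity automata. By the automaton lower bound of [BGHM93], however, a bound in terms of automaton size can save only a logarithmic factor. To our knowledge, no polynomial time bound better by more than such a factor was known for any of these classes.

We show that the number of counterexamples is controlled by the rank of the target across a *single random cut* of its variables (Theorem 1). Table 1 lists the consequences. Our algorithms are randomized, and they use the same kind of hypotheses as [BBBKV00], which lie outside the target class.

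| Representation Class | Previous Upper Bound | New Upper Bound | Lower Bound |
|---|---|---|---|
| Disjoint DNF, XOR of terms, sums of products ($m$ terms) | $O(mn)$ [BBBKV00] | $(1+\epsilon)m$ | $m$ |
| The same, in quasipolynomial time | | $m$ | $m$ |
| Decision trees ($s$ nodes) | $O(s^2)$ [Bsh95], $O(sn)$ [BBBKV00] | $O(s)$ | $\Omega(s)$ † |
| The same, with budget $q$ † | $O(s\log s/\log q)$ in unlimited time [BGHM93] | $O(s\log s/\log q)$ in time $q$ | $\Omega(s\log s/\log q)$ |
| Sums of threshold trees ($s$ nodes in all) | polynomial, for one tree [BK98] | $2s+2$ | $\lfloor s/2\rfloor$ |

† For $s$ and $n$ polynomially related.

*Table 1: Numbers of counterexamples. Upper bounds are for polynomial time unless marked otherwise. Lower bounds restrict only the number of membership queries. Logarithmic savings in the automaton bounds are not shown.*

Like the automaton algorithm of [BGHM93], ours experiments with a hypothesis before submitting it. The experiments are new. We take row bases of the hypothesis across a few overlapping random cuts and write their rows over one another. We then prove that any *different* function surviving these experiments has strictly larger rank than the hypothesis across most cuts. Each counterexample therefore raises the average rank by almost one.

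Several ingredients have precedents. Ranks across cuts were used by Nisan [Nis91], and ranks across random cuts by Raz [Raz09], to prove arithmetic lower bounds. Interpolation from selected rows and columns underlies both [BBBKV00] and tensor cross approximation [OT10]. Our covering lemma is a sampling version of Talagrand's control by several points [Tal95], proved by a coupling in the style of Marton [Mar96].

Section 2 gives some motivation and Section 3 the definitions. Section 4 proves the general theorem. Sections 5, 6 and 7 treat sums of terms, decision trees and ordered attributes. Section 8 lists what remains open.

## 2 Motivation

Suppose that a decision tree, or an additive ensemble of regression trees, is available as a black box and we want an exact copy. Evaluating the box is easy. Finding an input on which the copy fails may require a human expert, or an error after the copy is deployed. We would like to know how many such failures are unavoidable.

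A simple example suggests the answer. If the target is nonzero at $m$ hidden points, each point costs one counterexample and contributes at most one to the rank of each cut. The usual analysis of automaton learning promises only that a counterexample raises the rank at one of $n+1$ fixed cuts, and so it loses a factor of $n$. We show that membership queries can make every low-rank target behave almost as well as this example.

## 3 Definitions

Let $V=\{v_1,\ldots,v_n\}$, with $n\ge2$. Each variable $v$ ranges over a finite alphabet $\Sigma_v$ of at most $d$ letters. For $S\subseteq V$, let $X_S$ be the set of assignments to $S$, and let $X=X_V$. A target is a function $f:X\to\mathcal F$, where $\mathcal F$ is a field whose operations have unit cost. For Boolean classes, $\Sigma_v=\{0,1\}$ and $\mathcal F=GF(2)$.

A membership query returns $f(x)$. An equivalence query on $h$ returns "yes" if $h=f$, and otherwise a point where they differ. Learning ends with the answer "yes". We count counterexamples, so the number of equivalence queries is one greater. The oracle may choose its counterexamples adaptively and may see all past random choices of the learner.

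Let $\mathcal E_U(\mathcal C,q)$ be the least $E$ such that some learner making at most $q$ membership queries identifies every target in $\mathcal C$ from at most $E$ counterexamples, with probability at least $2/3$ against every oracle. Define $\mathcal E(\mathcal C,q)$ in the same way for learners whose total running time is at most $q$. Thus $\mathcal E_U\le\mathcal E$.

For a function $g$ and $a\in X_S$, let $g_a$ be the restriction of $g$ obtained by fixing $S$ to $a$. The *cut rank* $\mathrm{rk}_S(g)$ is the rank of the matrix with entries $g(a,b)$, for $a\in X_S$ and $b\in X_{V\setminus S}$. A set $R\subseteq X_S$ *spans* $g$ if every $g_a$ with $a\in X_S$ is a linear combination of the $g_{a'}$ with $a'\in R$. We also apply this definition to a pair $(h,g)$, regarded as one function into $\mathcal F^2$. The same coefficients must then serve for both $h$ and $g$.

Let $\mu_p^W$ be the distribution on subsets of $W$ that includes each element independently with probability $p$, and let $\mu_p=\mu_p^V$. The *average cut rank* is

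$$\Phi_p(g)=\mathbf E_{B\sim\mu_p}\,\mathrm{rk}_B(g).$$

A *program* is a representation $h(x)=M_{1,x_1}M_{2,x_2}\cdots M_{n,x_n}$ as a product of matrices, the first a row and the last a column. A multiplicity automaton restricted to strings of length $n$ is a program. We use one earlier learning result.

**Lemma 1 ([BBBKV00])** *There is a deterministic algorithm, **Learn-MA**, that identifies any $f$ whose cut ranks are at most $r$ in time polynomial in $n$, $r$ and $d$, whichever counterexamples it receives. Its hypotheses are programs of polynomial size.*

This is their algorithm applied to $f$ extended by zero to all other strings. The Hankel matrix of that extension has rank at most $(n+1)r$. We write $L=\mathrm{poly}(n,r,d)$ for a bound on the number of hypotheses it proposes.

We study the following classes.

**Sums of products.** These are sums of at most $m$ functions of the form $\prod_v f_v(x_v)$. They include XORs of $m$ terms and DNF formulas with $m$ pairwise disjoint terms.

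**Decision trees.** $\mathrm{DT}_{n,s}$ is the class of Boolean decision trees on $n$ variables with at most $s$ internal nodes.

**Sums of threshold trees.** These are sums of trees on $\{1,\ldots,D\}^n$ with leaf values in $\mathcal F$. Each internal node makes a test $x_v\ge\theta$.

We write $\log$ for the base 2 logarithm and $\ln$ for the natural one.

## 4 A Bound in Terms of Rank

**Theorem 1** *Let $0<p\le1/4$, $0<\epsilon\le1$ and $0<\beta\le1/2$. There is a randomized algorithm that, given $r\ge1$, exactly identifies any $f$ whose cut ranks are at most $r$, in time*

$$(nrd)^{O(p^{-1}\log(2/\epsilon))}\log(1/\beta).$$

*With probability at least $1-\beta$ it receives at most $(1+\epsilon)\Phi_p(f)$ counterexamples.*

The bound $r$ may be loose, since it affects only the running time. Throughout the section we use the parameters

$$\delta=\epsilon/4,\qquad t=\lceil2/p\rceil,\qquad \lambda=\ln(4/\delta),\qquad u=8t\lambda,$$

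$$\omega=(n+1)^{-41t\lambda},\qquad N=\lceil2n^2/\delta\rceil,\qquad \eta=\frac{\delta\omega}{8NL}.$$

### 4.1 Bases

A program reads its variables in one fixed order, but we can compute a basis for it across any cut.

**Lemma 2** *Given a program $h$ and $S\subseteq V$, one can compute in deterministic polynomial time sets $R_S\subseteq X_S$ and $C_S\subseteq X_{V\setminus S}$, both of size $\min(\mathrm{rk}_S(h),r+1)$, such that the matrix $h(R_S,C_S)$ is nonsingular.*

**Proof:** Start with empty $R$ and $C$, and consider the Schur complement

$$\Delta(a,b)=h(a,b)-h(a,C)\,h(R,C)^{-1}\,h(R,b).$$

If $\Delta$ is identically zero, then $\mathrm{rk}_S(h)=|R|$. Otherwise any $(a,b)$ with $\Delta(a,b)\ne0$ extends the nonsingular submatrix by one row and one column.

The function $\Delta$ is a linear combination of $h$ and at most $r^2$ products of two restrictions of $h$. Kronecker products and direct sums give a program of polynomial size for it, in the original variable order. To find a nonzero value of a program we use the standard method [Tze92]. For each $i$, keep assignments to $v_1,\ldots,v_i$ whose partial matrix products form a basis for the span of all such partial products. They can be chosen among the one-letter extensions of the assignments kept for $i-1$. At $i=n$ we obtain a nonzero value if one exists. □

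When $\mathrm{rk}_S(h)\le r$, the set $R_S$ spans $h$.

For $a\in X_S$ and $b\in X_T$, let $a\triangleleft b$ be the assignment to $S\cup T$ that agrees with $b$ on $T$ and with $a$ on $S\setminus T$. For sets of assignments, let $R\triangleleft R'=\{a\triangleleft b:a\in R,\ b\in R'\}$. In the next lemma $S$ and $T$ may overlap.

**Lemma 3** *Let $g$ be a function or a pair of functions. If $R\subseteq X_S$ and $R'\subseteq X_T$ both span $g$, then $R\triangleleft R'$ spans $g$.*

**Proof:** A linear relation among restrictions remains valid when further variables are fixed in the same way in every term. Let $c\in X_{S\cup T}$. Since $R$ spans $g$, the restriction $g_c$ is a linear combination of the $g_{c\triangleleft a}$ with $a\in R$. Since $R'$ spans $g$, each of these is a linear combination of the $g_{c\triangleleft a\triangleleft b}$ with $b\in R'$. Finally, $c\triangleleft a\triangleleft b=a\triangleleft b$. □

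### 4.2 Random Covers

We shall need to cover a set of variables by a few members of a family that the learner does not know. Some variables must be allowed to escape, because every member of the family might omit the same variable. The procedure in Figure 1 places these in a set $U$. Put

$$\phi(\alpha)=\frac{\alpha-1/t}{1-1/t}.$$

> **Cover**$(W,\pi)$
>
> Start with $B_1,\ldots,B_t,U$ empty. Independently for each $v\in W$:
>
> 1. Choose an *owner* $o\in\{1,\ldots,t\}$ uniformly.
> 2. With probability $1/(n+1)$ put $v$ in $U$. Otherwise put $v$ in $B_o$.
> 3. Independently for each $j$, put $v$ in $B_j$ with probability $\phi(\pi)$.

*Figure 1: A random cover. Always $B_1\cup\cdots\cup B_t\cup U=W$.*

**Lemma 4** *Let $W\subseteq V$ and $p\le\pi\le1/2$, and let $\mathcal G$ be a family of sets with $\mu_\pi^W(\mathcal G)\ge\delta/4$. With probability at least $\omega$, **Cover**$(W,\pi)$ produces $B_1,\ldots,B_t\in\mathcal G$ and $|U|\le u$.*

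**Proof:** Let $\nu$ be $\mu_\pi^W$ conditioned on $\mathcal G$. Its relative entropy with respect to $\mu_\pi^W$ is at most $\lambda$. We construct a modified run of **Cover** in which each $B_j$ has distribution $\nu$, and compare it with the true run.

Process the variables in a fixed order. At $v$, let $\alpha_j$ be the probability under $\nu$ that a set contains $v$, given that it agrees with $B_j$ on the earlier variables. Call $j$ *low* if $\alpha_j<1/t$. The modified run chooses the owner uniformly. In step 2 it puts $v$ in $U$ exactly when the owner is low. In step 3 it uses probability $\alpha_j$ for low $j$, and $\phi(\alpha_j)$ for the others.

Given the entire past, $v$ enters $B_j$ with probability $\alpha_j$ in both cases. Hence each $B_j$ has distribution $\nu$ and belongs to $\mathcal G$.

Let $\mathrm{kl}$ denote relative entropy between Bernoulli distributions, in natural logarithms, and put $\kappa_j=\mathrm{kl}(\alpha_j,\pi)$. By the chain rule,

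$$\mathbf E\sum_{v\in W}\sum_{j=1}^t\kappa_j\le t\lambda. \tag{1}$$

We use two standard bounds. The upper bound below is always valid, and the lower bound is valid for $\alpha\le\pi\le1/2$:

$$\frac{(\pi-\alpha)^2}{2\pi(1-\pi)}\le\mathrm{kl}(\alpha,\pi)\le\frac{(\pi-\alpha)^2}{\pi(1-\pi)}. \tag{2}$$

Since $\pi\ge2/t$, a low index has $\kappa_j\ge\pi/8\ge1/(4t)$. So $v$ enters $U$ with conditional probability at most $4\sum_j\kappa_j$, and (1) gives $\mathbf E|U|\le4t\lambda$. By Markov's inequality, the modified run achieves the event in the lemma with probability at least $1/2$.

Next we show that changing the $j$th coin in step 3 costs at most $16\kappa_j$ in relative entropy.

*Case 1: $\alpha_j<1/t$.* Since $1/t\le\phi(\pi)\le\pi$, the cost is at most $\mathrm{kl}(0,\phi(\pi))\le2\pi\le16\kappa_j$.

*Case 2: $1/t\le\alpha_j\le\pi$.* By (2), the cost is at most

$$\frac{(\pi-\alpha_j)^2}{(\pi-1/t)(1-\pi)}\le4\kappa_j.$$

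*Case 3: $\alpha_j>\pi$.* As functions of $\alpha$, both $\mathrm{kl}(\phi(\alpha),\phi(\pi))$ and $\mathrm{kl}(\alpha,\pi)$ vanish at $\pi$ together with their first derivatives. Their second derivatives are $1/((\alpha-1/t)(1-\alpha))$ and $1/(\alpha(1-\alpha))$. The ratio is at most 2 for $\alpha\ge\pi$, so the cost is at most $2\kappa_j$.

The change in step 2 costs $\ln(n+1)$ when $v$ enters $U$, and $\ln(1+1/n)\le1/n$ otherwise. The relative entropy of the modified run with respect to the true run is therefore at most

$$H=1+(4\ln(n+1)+16)\,t\lambda.$$

Let $P$ be the probability of our event in the true run. The data processing inequality gives $H\ge\frac12\ln(1/P)-\ln2$. Thus $P\ge e^{-2H}/4\ge\omega$, where we use $n\ge2$ and $t\lambda\ge16$. □

### 4.3 Testing a Hypothesis

Fix a program $h$, with the sets $R_S$ and $C_S$ of Lemma 2. To a cover of $W$ with $|U|\le u$ we associate its *patchwork*

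$$K=R_{B_1}\triangleleft\cdots\triangleleft R_{B_t}\triangleleft X_U\ \subseteq X_W.$$

If $|U|>u$, the patchwork is empty. Figure 2 defines a random set of test points for $h$.

> **Test**$(h)$
>
> (a) Draw $B\sim\mu_p$.
>
> (b) Give each variable an independent uniform time $\xi_v\in\{1,\ldots,2N\}$. For $0\le i\le N$, put $A_i=\{v:\xi_v\le i\}$ and $p_i=2Np/(2N-i)$. Choose $i\in\{1,\ldots,N\}$ uniformly, and let $K$ be the patchwork of **Cover**$(V\setminus A_i,p_i)$. If $|A_i\setminus A_{i-1}|\le1$, put $Q=R_{A_{i-1}}\times X_{A_i\setminus A_{i-1}}$ and include the points $(Q\cup R_{A_i})\times K$.
>
> (c) Include the patchwork of **Cover**$(V,1/2)$.
>
> (d) Include $R_S\times C_S$ for $S=B,A_{i-1},A_i$, and for each of the $2t$ sets $B_j$ in the two covers.

*Figure 2: The experiments for a hypothesis $h$.*

A test has $(nrd)^{O(t\lambda)}$ points and can be generated in that much time. We say that $g$ *passes* it if $g=h$ at all its points and $\mathrm{rk}_S(h)\le r$ for every $S$ listed in (d). The following lemma is the main step.

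**Lemma 5** *If $g\ne h$ and $g$ passes **Test**$(h)$ with probability at least $1-\eta$, then*

$$\Pr_{B\sim\mu_p}\big[\mathrm{rk}_B(g)>\mathrm{rk}_B(h)\big]\ge1-\delta.$$

**Proof:** If $h$ is identically zero, the rank inequality holds for every $B$. Assume that it is not. Call $S$ *stable* if $\mathrm{rk}_S(g)\le\mathrm{rk}_S(h)$, and *shared* if $R_S$ spans the pair $(h,g)$. The empty set is shared. We suppose that the stable sets have $\mu_p$-measure at least $\delta$, and deduce that $g=h$.

*Step 1: extending a shared set.* Consider an outcome of the test that $g$ passes. Suppose that $A_{i-1}$ is shared and $|A_i\setminus A_{i-1}|\le1$. Suppose also that the cover in (b) has $|U|\le u$ and all its sets $B_j$ stable. We claim that $A_i$ is shared.

By (d), the restrictions of $g$ indexed by $R_{B_j}$ are linearly independent. Their number is $\mathrm{rk}_{B_j}(h)\ge\mathrm{rk}_{B_j}(g)$, so $R_{B_j}$ spans $g$. Trivially $X_U$ spans $g$. By Lemma 3, so does $K$.

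Let $a\in Q$. Since $R_{A_i}$ spans $h$, we can write $h_a=\sum_{b\in R_{A_i}}c_bh_b$. The function

$$g_a-\sum_{b\in R_{A_i}}c_bg_b$$

vanishes on $K$, because $g=h$ at the points in (b). The columns indexed by $K$ span all columns of the matrix of $g$ across this cut, so the function vanishes everywhere. Thus the same coefficients express both $h_a$ and $g_a$. Since $A_{i-1}$ is shared, $Q$ spans $(h,g)$. It follows that $R_{A_i}$ spans $(h,g)$, as claimed.

*Step 2: many sets are shared.* Let $\gamma_i$ be the measure of the stable sets under $\mu_{p_i}^{V\setminus A_i}$. Given $A_0,\ldots,A_i$, each remaining variable independently enters $A_{i+1}$ with probability $1/(2N-i)$. Also

$$\Big(1-\frac1{2N-i}\Big)p_{i+1}=p_i.$$

Hence $\gamma_0,\ldots,\gamma_N$ is a martingale with values in $[0,1]$, and $\gamma_0\ge\delta$. Stopping it when it first falls below $\delta/2$ gives

$$\Pr[\gamma_i\ge\delta/2\text{ for all }i]\ge\delta/2.$$

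The probability that two variables receive the same time is at most $n^2/(4N)\le\delta/8$.

Let $\theta_i(\xi)$ be the probability that $g$ fails the test, given the times $\xi$ and the index $i$. Then $\mathbf E\sum_i\theta_i\le N\eta$. So the probability that some $\theta_i$ is at least $\omega$ is at most $N\eta/\omega\le\delta/8$.

With probability at least $\delta/4$, therefore, the times are distinct, every $\gamma_i\ge\delta/2$, and every $\theta_i<\omega$. Fix such times. For each $i$ we have $p\le p_i\le1/2$. By Lemma 4, with probability at least $\omega>\theta_i$ the cover in (b) has all $B_j$ stable and $|U|\le u$. Thus $g$ passes some outcome with such a cover. Step 1 now shows in turn that $A_1,\ldots,A_N$ are shared.

The set $A_N$ has distribution $\mu_{1/2}$. Hence the shared sets have $\mu_{1/2}$-measure at least $\delta/4$.

*Step 3: covering $V$.* Apply Lemma 4 to the shared sets. Since $\omega>\eta$, there is an outcome that $g$ passes in which the cover in (c) has all $B_j$ shared and $|U|\le u$. By Lemma 3 its patchwork spans $(h,g)$. This patchwork consists of complete assignments, and $g=h$ on each of them. Every pair $(h(x),g(x))$ is thus a linear combination of pairs with equal coordinates. So $g=h$, a contradiction. □

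### 4.4 The Algorithm

The algorithm in Figure 3 runs **Learn-MA** and answers as many of its equivalence queries as it can by experiment. Put $M=\lceil(2/\eta)\ln(2L/\beta)\rceil$.

> **Learn-Low-Rank**
>
> Run **Learn-MA**, passing its membership queries to the oracle. When it proposes $h$:
>
> 1. Draw $M$ independent copies of **Test**$(h)$.
> 2. If a hypothesis has already been submitted to the oracle, let $h^-$ be the latest one. Draw $M$ fresh copies of **Test**$(h^-)$, and add the counterexample received for $h^-$.
> 3. Ask membership queries at all these points. If $h$ is wrong at one of them, give that point to **Learn-MA** as its counterexample.
> 4. Otherwise submit $h$ to the oracle. Halt on "yes", or pass the counterexample to **Learn-MA**.

*Figure 3: Learning from at most $(1+\epsilon)\Phi_p(f)$ counterexamples.*

**Proof of Theorem 1:** Every counterexample given to **Learn-MA** is valid. The algorithm therefore identifies $f$ after at most $L$ proposals. Its running time is $(nrd)^{O(t\lambda)}\log(1/\beta)$, as required.

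In each of steps 1 and 2, the tests are drawn after $h$ is fixed. If a single test exposes an error of $h$ with probability more than $\eta/2$, then all $M$ copies miss with probability at most $\beta/(2L)$. With probability at least $1-\beta$, no such miss ever occurs. Assume this from now on.

Let $h_0,\ldots,h_E=f$ be the submitted hypotheses, so that $E\le L$ is the number of counterexamples. Fix $1\le k\le E$. With probability at least $1-\eta$, both $h_{k-1}$ and $h_k$ agree with $f$ throughout a random **Test**$(h_{k-1})$. In that event every set $S$ in (d) has $\mathrm{rk}_S(h_{k-1})\le r$, since otherwise $f$ would have a nonsingular submatrix of order $r+1$. So $h_k$ passes **Test**$(h_{k-1})$ with probability at least $1-\eta$. Parts (a) and (d) then give

$$\Pr_{B\sim\mu_p}[\mathrm{rk}_B(h_k)<\mathrm{rk}_B(h_{k-1})]\le\eta. \tag{3}$$

Moreover $h_k\ne h_{k-1}$, because $h_k$ is correct on the counterexample to $h_{k-1}$. By Lemma 5,

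$$\Pr_{B\sim\mu_p}[\mathrm{rk}_B(h_k)>\mathrm{rk}_B(h_{k-1})]\ge1-\delta. \tag{4}$$

Now draw one set $B\sim\mu_p$ and count the strict increases in the sequence $\mathrm{rk}_B(h_0),\ldots,\mathrm{rk}_B(h_E)$. By (4), their expected number is at least $(1-\delta)E$. If the sequence never decreases, their number is at most $\mathrm{rk}_B(f)$. By (3), it decreases somewhere with probability at most $L\eta\le\delta$. Hence

$$(1-\delta)E\le\Phi_p(f)+\delta E. \tag{5}$$

Thus $E\le\Phi_p(f)/(1-\epsilon/2)\le(1+\epsilon)\Phi_p(f)$. □

## 5 Disjoint DNF Formulas and Sums of Products

### 5.1 Lower Bound

The lower bound here is the familiar hidden-point argument [Ang88, BC92]. We include it to cover randomized learners.

**Theorem 2** *Suppose that $\mathcal C$ contains the indicator of every set of at most $m$ points of $X$. If $|X|\ge2m(q+2m)$, then $\mathcal E_U(\mathcal C,q)\ge m$.*

**Proof:** Let the target be the indicator of $m$ independent uniform points $z_1,\ldots,z_m$. Consider a game in which $z_i$ is disclosed at the $i$th equivalence query. Membership queries are answered by the indicator of the points disclosed so far. If a hypothesis differs from this indicator, a point of difference is returned. Otherwise the next $z_i$ is returned.

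These answers are correct through the first $m$ equivalence queries unless some $z_i$ equals a point that was queried, returned or disclosed before it. In the game, $z_i$ is independent of those points, and there are at most $q+2m$ of them. So with probability at least $1/2$ a legal oracle supplies $m$ counterexamples. □

### 5.2 Upper Bound

**Corollary 3** *For $m\ge2$, sums of $m$ products on $\{0,1\}^n$ can be learned from $(1+\epsilon)m$ counterexamples in time $(nm)^{O(\log(2/\epsilon))}$, and from $m$ counterexamples in time $(nm)^{O(\log m)}$. In particular, this holds for disjoint DNF formulas and for XORs of terms.*

**Proof:** A product has rank at most one across every cut. Apply Theorem 1 with $r=m$, $p=1/4$ and $\beta=1/3$. For the second statement take $\epsilon=1/(2m)$. □

Theorem 2 applies to all three classes. By comparison, the generalized halving bound of [BGHM93] for the two Boolean classes is $O(mn/\log q)$, and it needs unlimited time.

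## 6 Decision Trees

Throughout this section $w=\lfloor\min(n,s)/2\rfloor$.

### 6.1 Lower Bound

Hiding a string of bits from $q$ queries takes about $\log q$ nodes, which suggests a bound of $s/\log q$. A tree can do better by hiding the *names* of a few variables. To stop the learner from trying many names at once, we add a hidden set of variables that must all be zero.

**Theorem 4** *Let $w$ be sufficiently large, $s\le2^{n/2}$ and $w\le q\le2^{\sqrt w}$. Then*

$$\mathcal E_U(\mathrm{DT}_{n,s},q)=\Omega\Big(\frac{s\log w}{\log q}\Big).$$

**Proof:** Put $k=\lceil2\log(20qw)/\log w\rceil$ and $J=\lfloor w/(2k)\rfloor$. Then $k=O(\log q/\log w)$ and $k\le\sqrt w/4$.

**The target.** Partition $w$ variables uniformly at random into *groups* $G_1,\ldots,G_J$ of size $k$ and a *guard* $P$ containing the rest. Thus $|P|\ge w/2$. Choose independent fair bits $b_1,\ldots,b_J$. Define a function that equals $b_j$ if $x$ is zero on $P\cup G_1\cup\cdots\cup G_{j-1}$ and one on $G_j$. It equals zero if there is no such $j$.

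A tree for this function first checks the guard and then examines the groups in order. It uses $2k-1$ nodes to decide whether a group is all zero, all one or mixed, and it continues only in the first case. It has at most $3w/2$ internal nodes.

Let $c$ be the largest power of two not exceeding $s/(2w)$. Take $c$ independent copies of the construction on the same $w$ variables, and select among them with $\log c\le n/2$ further address variables. The resulting tree has at most $c-1+3cw/2\le s$ internal nodes. It has $\Gamma=cJ=\Omega(s/k)$ groups in all.

We describe a game in which groups are disclosed together with their bits. The copies are taken in turn, and within a copy the order is $G_J,G_{J-1},\ldots,G_1$.

**Answering membership queries.** The game answers as if all undisclosed bits were zero. This uses only disclosed information, because for a disclosed $G_j$ the set $P\cup G_1\cup\cdots\cup G_{j-1}$ is the complement of $G_j\cup\cdots\cup G_J$.

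**Answering equivalence queries.** For a group $G_j$, let $y$ be the input that addresses its copy and, among the $w$ variables, is one exactly on $G_j$. The target has value $b_j$ at $y$. Given $h$, the game discloses groups one at a time until it finds one with $h(y)\ne b_j$, and returns this $y$. The game stops when the groups run out.

Each new bit is independent of $h(y)$. So each disclosure produces a counterexample with conditional probability at least $1/2$. The learner cannot finish while groups remain. By a Chernoff bound, the probability that they run out after fewer than $\Gamma/4$ counterexamples is at most $1/10$.

It remains to show that the answers to membership queries are probably correct. The answer at $x$ can be wrong only if, in the addressed copy, $x$ is zero on $P$ and one on an undisclosed group. Let $W$ consist of the guard and the undisclosed groups of that copy. Given the history of the game, the partition of $W$ is uniform.

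Suppose that $x$ has $z\ge k$ ones in $W$. A given group lies among them with probability at most $(2z/w)^k$. Conditional on this, $P$ avoids the other $z-k$ ones with probability at most $2^{-(z-k)}$. Since $z^k2^{-z}\le k^k$, the product is at most

$$(4k/w)^k\le w^{-k/2}\le\frac1{20qw}.$$

A copy has at most $w$ groups, and there are at most $q$ queries. Hence all answers are correct with probability at least $19/20$.

For a random target, then, the learner finishes with fewer than $\Gamma/4$ counterexamples with probability at most $3/20$. By averaging, the same holds for some fixed target. □

### 6.2 Upper Bound

**Lemma 6** *Let $f$ be a sum of binary trees with $s$ internal nodes in all, where each test depends on one variable. If $s_B$ of these nodes test variables in $B$, then $\mathrm{rk}_B(f)\le1+s_B$. Consequently $\Phi_p(f)\le1+ps$.*

**Proof:** For a node $z$, consider the tests on the path to $z$ that examine variables in $B$. Let $\chi_z:X_B\to\{0,1\}$ indicate that an assignment gives these tests the outcomes on that path. Each column of the matrix of $f$ across $B$ is a linear combination of the functions $\chi_z$ for leaves $z$.

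At every root, $\chi_z=1$. If $z$ tests a variable outside $B$, both its children have the function $\chi_z$. If $z$ tests a variable in $B$, the functions of its children sum to $\chi_z$, so together they add at most one dimension. The span of all the $\chi_z$ thus has dimension at most $1+s_B$. Finally, $\mathbf E\,s_B=ps$. □

**Theorem 5** *There is a constant $C$ such that, for all $q\ge(ns)^C$,*

$$\mathcal E(\mathrm{DT}_{n,s},q)=O\Big(1+\frac{s\log(ns)}{\log q}\Big).$$

**Proof:** For an integer $\ell\ge4$, apply Theorem 1 with $r=s+1$, $p=1/\ell$, $\epsilon=1$ and $\beta=1/3$. The time is at most $(ns)^{c_0\ell}$ for an absolute constant $c_0$. By Lemma 6, the number of counterexamples is at most $2+2s/\ell$. Take $C=4c_0$ and $\ell=\lfloor\log q/(c_0\log(ns))\rfloor$. □

Theorems 4 and 5 together give the tradeoff.

**Corollary 6** *Fix $a\ge1$. If $n^{1/a}\le s\le n^a$ and $(ns)^C\le q\le2^{\sqrt w}$, then both $\mathcal E(\mathrm{DT}_{n,s},q)$ and $\mathcal E_U(\mathrm{DT}_{n,s},q)$ are*

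$$\Theta\Big(\frac{s\log s}{\log q}\Big).$$

In this range the generalized halving bound of [BGHM93] is therefore tight for decision trees, and unlimited computation saves only a constant factor.

## 7 Trees over Ordered Attributes

When variables range over $\{1,\ldots,D\}$, the running time should be polynomial in $\log D$. We combine our algorithm with the method of Beimel and Kushilevitz [BK98], which discovers the relevant values as learning proceeds.

**Theorem 7** *A sum of threshold trees with $s$ internal nodes in all can be identified in time polynomial in $n$, $s$, $\log D$ and $\log(1/\beta)$. With probability at least $1-\beta$, at most $2s+2$ counterexamples are used. If $D\ge s(q+s)$, then $\lfloor s/2\rfloor$ counterexamples are necessary with $q$ membership queries, even for a single attribute.*

**Proof:** Two threshold tests isolate a point on a line. The lower bound thus follows from Theorem 2, whose proof applies to any finite domain.

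For the upper bound, maintain a grid with alphabets $\Sigma_v$, initially $\{1\}$. Let $\bar x$ be the result of rounding each coordinate of $x$ down to its alphabet. Run **Learn-Low-Rank** on the grid with $r=s+1$ and $p=\delta=1/4$. Extend each submitted hypothesis to the whole domain by rounding.

Suppose that the oracle returns $x$. If $f(x)=f(\bar x)$, use $\bar x$ as the counterexample. Otherwise change $\bar x$ into $x$ one coordinate at a time, and perform a binary search in a coordinate $v$ at which the value changes. This finds two inputs with different values that differ only in coordinate $v$, where they equal $\theta-1$ and $\theta$, with $\bar x_v<\theta\le x_v$. So $\theta$ is a threshold of the target that is not yet in $\Sigma_v$. Add it to $\Sigma_v$, discard $x$, and restart **Learn-MA**. Retain $h^-$, and draw its tests on the grid on which it was defined.

The grid grows at most $s$ times. Thus $d\le s+1$, and we may take $L$ to be a polynomial bound on the number of proposals over all restarts.

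Rounding only repeats rows and columns, so it preserves the cut ranks of a hypothesis. Inequality (3) holds for every pair of consecutive submitted hypotheses. Inequality (4) holds whenever the two use the same grid, which excludes at most $s$ pairs. In place of (5), Lemma 6 now gives

$$\tfrac34(E-s)\le1+\tfrac s4+\tfrac E4.$$

Hence $E\le2s+2$. □

## 8 Concluding Remarks

Average cut rank bounds the number of counterexamples that an efficient learner needs for any low-rank target. Cuts of constant density give the optimal bound for sums of terms, and sparse cuts give the optimal tradeoff for decision trees.

We do not know whether the algorithm can be made deterministic, or whether exactly $m$ counterexamples suffice for sums of $m$ terms in polynomial time. When $s$ and $n$ are not polynomially related, Theorems 4 and 5 differ by a factor of $\log(ns)/\log w$.

The questions of [BGHM93] about Horn sentences and read-twice DNF formulas are not settled here. Both classes contain functions with exponentially large cut ranks, so they will need a different measure of progress.
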